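# Total Mass and Random Features for Bounded Kernels That Are Asymmetric on Every Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features (RFFs) approximate a normalized, shift-invariant, positive definite kernel to mean-square error $\epsilon^2$ with $O(\epsilon^{-2})$ features, whatever the number of samples. The AsK-RFFs method of He, He, Liu and Huang extends them to asymmetric kernels, at a cost proportional to the squared total mass of a complex measure. We study how far a better kernel or a better feature map can reduce this cost.

Fix $0<\epsilon<\delta<1$, and suppose that $|k|\le1$ and $|k(x,y)-k(y,x)|\ge2\delta$ for all pairs among $N$ points. We prove that any complex measure representing $k$ has total mass $\Omega(\log N/\log\log N)$. Moreover, every random feature map with mean-square error at most $\epsilon^2$ on each pair has dimension $\Omega((\log N/\log\log N)^2)$, even if it is biased, data-dependent or not of Fourier type. Both bounds hold in every input dimension and for every orientation of the pairs. For one explicit kernel, AsK-RFFs attain mass $O(\log N)$ and dimension $O(\log^2N)$, so both exponents are optimal. As a special case, every $N\times N$ tournament matrix has approximate rank at least $(\log N)^{2-o(1)}$.

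## 1 Introduction

Random Fourier features [1] make kernel methods scalable by replacing a kernel with an inner product of short random vectors. For a continuous, shift-invariant, positive definite kernel, Bochner's theorem supplies a sampling measure of mass $k(0)$, and the approximation error is well understood [2]. Symmetric indefinite kernels can be treated with signed measures [3].

He et al. [4] treat asymmetric kernels with a complex measure $\mu=\mu_R+\mathsf i\mu_I$. The number of features in their guarantee is proportional, up to a logarithm, to $\|\mu\|^2$, and the total mass $\|\mu\|$ is no longer determined by $k(0)$. They also suggest designing kernels through their measures. This raises the question of how much asymmetry a given total mass can support.

We study the case in which the kernel assigns a clear direction to every pair of samples. Three examples are 1) a complete oriented graph, or *tournament*; 2) preference probabilities $\Pr(x\text{ beats }y)$ that stay away from $1/2$; and 3) a causal mask, which records which of two positions comes first. In each case the kernel is bounded, and $k(x,y)-k(y,x)$ is bounded away from zero.

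In theory, two special cases are understood. The first is that of exact signs. Deng, Li, Shader and So [5] proved that, among skew-symmetric matrices with off-diagonal entries $\pm1$, the transitive tournament has the least trace norm, which is $(2/\pi+o(1))N\log N$. This does not extend by perturbation, since changing each entry by a small constant can change the trace norm by order $N^{3/2}$.

The second case is the transitive orientation. There a logarithmic bound holds for approximate signs too [6], and the approximate rank lies between $\Omega(\log^2N)$ and $O(\log^3N)$ [7]. An arbitrary tournament, however, is only guaranteed a transitive subtournament of logarithmic size [8]. This route therefore gives a total mass of only $\Omega(\log\log N)$.

Two other lines of work are related. For circulant matrices of prime order $N$, Green and Konyagin [9] give the mass bound $(\log N)^{1/3-o(1)}$, and Sanders [10] gives $(\log N)^{1/2-o(1)}$ for indicator functions. Boolean matrices of small factorization norm are known to contain large constant or nearly constant rectangles [11, 12]. Such rectangles need not be principal submatrices, which is what an argument about asymmetry requires.

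In this paper, we prove a mass bound of order $\log N/\log\log N$ for all orientations and all bounded real entries that stay away from zero. Its square is a lower bound on the number of features of any kind. To our knowledge, a mass bound with exponent one was previously available only in the two special cases above. Our main tool is a Ramsey-type statement: a bounded kernel with small imaginary mass is nearly symmetric on a large subset of every sample set.

In the rest of this paper, Section 2 fixes notation and states the results we quote. Section 3 gives the lower bounds. Section 4 gives two kernels that test their sharpness, and Section 5 concludes. The two longer proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal X=\{x_i\}_{i=1}^N$ be the sample set and $\mathsf i=\sqrt{-1}$. Logarithms are natural unless a base is shown. The trace norm $\|A\|_*$ is the sum of the singular values of $A$.

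**Definition 1 (Total masses [4]).** A finite complex measure $\mu=\mu_R+\mathsf i\mu_I$ on $\mathbb R^d$ *represents* a real kernel $k(x,y)=k(x-y)$ if

$$
k(\Delta)=\int e^{\mathsf i\omega^\top\Delta}\mu(\mathrm d\omega)=\int\cos(\omega^\top\Delta)\,\mu_R(\mathrm d\omega)-\int\sin(\omega^\top\Delta)\,\mu_I(\mathrm d\omega).\tag{1}
$$

We write $\|\mu_R\|$ and $\|\mu_I\|$ for the total variations of the two signed measures. The total mass is $\|\mu\|=\|\mu_R\|+\|\mu_I\|$, and we call $\|\mu_I\|$ the *imaginary mass*.

**Definition 2 (Orienting kernels).** The *skew Gram matrix* of a function $k:\mathcal X\times\mathcal X\to\mathbb R$ is

$$
A_{ij}=\tfrac12\big(k(x_i,x_j)-k(x_j,x_i)\big).
$$

For $0<\delta\le1$, we say that $k$ *$\delta$-orients* $\mathcal X$ if $\delta\le|A_{ij}|\le1$ for all $i\ne j$.

The upper bound is automatic when $|k|\le1$. Nothing is assumed about the signs of the $A_{ij}$ or about the symmetric part of $k$.

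Our main external tool strengthens Talagrand's comparison theorem [13]. The form below is due to van Handel, building on work of J. Liu.

**Theorem 1 (Subgaussian comparison [14, Corollary 1.2]).** *There is a universal constant $c_0>0$ with the following property. Let $X$ be a centered random vector in $\mathbb R^D$ such that $\Pr(|e^\top X|>t)\le2e^{-t^2/2}$ for all unit vectors $e$ and all $t\ge0$. Then $X$ can be coupled with a standard Gaussian vector $G$ so that $X=c_0\,\mathbb E[G\mid X]$.*

We also use two classical facts.

**Theorem 2 (Mehler's formula).** *Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^D$. Let $f,g:\mathbb R^D\to\mathbb R^D$ be square integrable for the Gaussian measure, with Hermite components $f_\ell,g_\ell$ of degree $\ell$. For $|t|\le1$,*

$$
\mathbb E\big[f(G)^\top g\big(tG+\sqrt{1-t^2}\,G'\big)\big]=\sum_{\ell\ge0}t^\ell\,\mathbb E\big[f_\ell(G)^\top g_\ell(G)\big].
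$$

*Components of different degrees are orthogonal, and $f_1(x)=\mathbb E[f(G)G^\top]\,x$.*

**Theorem 3 (Bernstein's inequality).** *A real polynomial $P$ of degree at most $L$ satisfies $|P'(0)|\le L\max_{|t|\le1}|P(t)|$.*

## 3 Methods

We first bound a trace norm from above by the imaginary mass and by the number of features. We then bound the same trace norm from below.

**Proposition 4 (Reduction to the trace norm).** *Let $A$ be the skew Gram matrix of $k$ on $\mathcal X$.*

*(a) If $\mu$ represents $k$, then $|A_{ij}|\le\|\mu_I\|$ and $\|A\|_*\le N\|\mu_I\|$.*

*(b) Suppose that all $|A_{ij}|\le1$, and that random maps $\phi,\psi:\mathcal X\to\mathbb R^r$ satisfy*

$$
\mathbb E\big(\phi(x_i)^\top\psi(x_j)-k(x_i,x_j)\big)^2\le\epsilon^2\qquad\text{for all }i\ne j.\tag{2}
$$

*Then there is a real skew-symmetric matrix $\bar B$ with $|\bar B_{ij}-A_{ij}|\le\epsilon$ for all $i,j$ and $\|\bar B\|_*\le(1+\epsilon)N\sqrt{2r}$.*

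*Proof.* (a) By (1), $A_{ij}=-\int\sin(\omega^\top(x_i-x_j))\,\mu_I(\mathrm d\omega)$. For fixed $\omega$, put $w_i=e^{\mathsf i\omega^\top x_i}$. The matrix of sines equals $(ww^*-\bar w\bar w^*)/(2\mathsf i)$. Its entries are at most $1$ in absolute value and its trace norm is at most $N$. Integrating gives both claims.

(b) Put $S_{ij}=\phi(x_i)^\top\psi(x_j)$, $B=(S-S^\top)/2$ and $\bar B=\mathbb EB$. The triangle inequality in $L^2$ gives $\mathbb E(B_{ij}-A_{ij})^2\le\epsilon^2$. Hence $|\bar B_{ij}-A_{ij}|\le\epsilon$ and $\mathbb E\|B\|_F^2\le(1+\epsilon)^2N^2$. Since $B$ has rank at most $2r$,

$$
\|\bar B\|_*\le\mathbb E\|B\|_*\le\sqrt{2r}\;\mathbb E\|B\|_F\le(1+\epsilon)N\sqrt{2r}.\qquad\square
$$

The main result is the following. Throughout, $C_0=\max\{1,32c_0^2\}$ and $c=1/(12C_0)$.

**Proposition 5 (Large nearly symmetric subsets).** *Let $b,\Lambda>0$, and let $A$ be a real skew-symmetric $N\times N$ matrix with all $|A_{ij}|\le b$ and $\|A\|_*\le\Lambda N$. For every integer $2\le n<N$, there is a set $T$ of $n$ indices such that*

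$$
\frac1{n^2}\sum_{i,j\in T}A_{ij}^2\;\le\;C_0\,\frac{b\,\Lambda\,\log_2(2+\Lambda/b)}{\log(N/n)}.\tag{3}
$$

The proof is in Appendix A. It writes $A$ as the imaginary part of a complex Gram matrix and chooses the representation that maximizes a Gaussian sum. Maximality forces the representing vectors to be subgaussian. Theorems 1–3 then show that a bounded bilinear form in such vectors has small variance.

This last step adapts Pisier's argument for Sidon systems [15], whose logarithmic dependence goes back to Méla [16]. Optimizing a Gaussian sum over linear images is similar in spirit to work on the reverse Minkowski theorem [17]. The step we believe to be new is the deduction of subgaussianity from the maps that preserve a skew form.

For fixed $b$, the right side of (3) is almost linear in $\Lambda$. This is what produces the optimal exponent below.

**Corollary 6 (Total mass of orienting kernels).** *Let $N\ge16$, and suppose that $k$ $\delta$-orients $\mathcal X$, with skew Gram matrix $A$. Then*

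$$
\frac{\|A\|_*}{N}\;\ge\;c\,\delta^2\,\frac{\log N}{\log\log N}.\tag{4}
$$

*If $\mu$ represents $k$, in any dimension $d$, the same lower bound holds for $\|\mu_I\|$ and hence for $\|\mu\|$.*

*Proof.* Let $\Lambda=\|A\|_*/N$. If $\Lambda>\log N$, there is nothing to prove. Otherwise $\log_2(2+\Lambda)\le3\log\log N$. Apply (3) with $b=1$ and $n=2$, and use $\log(N/2)\ge\frac12\log N$, to get

$$
\frac{\delta^2}{2}\le\frac{6C_0\Lambda\log\log N}{\log N}.
$$

This is (4). The last claim follows from Proposition 4(a). $\square$

**Corollary 7 (Number of features).** *Let $N\ge16$ and $0\le\epsilon<\delta$, and suppose that $k$ $\delta$-orients $\mathcal X$. Any random maps $\phi,\psi:\mathcal X\to\mathbb R^r$ satisfying (2) have*

$$
r\;\ge\;\frac{c^2}{32}\,(\delta-\epsilon)^4\left(\frac{\log N}{\log\log N}\right)^2.
$$

*Proof.* Take $\bar B$ from Proposition 4(b). The matrix $\bar B/(1+\epsilon)$ is its own skew Gram matrix. Its off-diagonal entries have absolute values in $[(\delta-\epsilon)/2,1]$, and its trace norm is at most $N\sqrt{2r}$. Apply (4) and square. $\square$

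**Remark 1.** The maps may depend on $k$ and $\mathcal X$ in any way, and $k$ need not be shift-invariant. Corollary 7 therefore covers importance sampling, Nyström features and the fitted masses of [4, Algorithm 2]. It also covers a uniform error bound that holds with positive probability, since one successful realization satisfies (2).

In particular, let $A$ be the $\pm1$ matrix of any tournament and fix $\epsilon<1$. Every matrix within $\epsilon$ of $A$ in each entry has rank $\Omega((\log N/\log\log N)^2)$. Up to the double logarithm, this extends the lower bound of [7] from the transitive tournament to all tournaments.

**Remark 2.** Suppose that only $|A_{ij}|\ge\delta$ is assumed for $i\neq j$, with no upper bound. Taking $b=\Lambda=\|\mu_I\|$ and $n=2$ in (3) still gives, for $N\ge4$,

$$
\|\mu_I\|\ge\delta\sqrt{\frac{\log N}{8C_0}}.
$$

For the number of features, an upper bound on the entries is necessary: the matrix $A_{ij}=i-j$ has rank two.

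## 4 Computational Aspects

We now compare the lower bounds with what can be achieved, using two kernels.

- **Ordering kernel.** Given $0<\delta<1$, choose $R>1$ with $\operatorname{erf}(R)-\operatorname{erf}(1/R)\ge\delta$. On $\mathcal X=\{1,\dots,N\}\subset\mathbb R$, take the smoothed sign function

$$
k_1(\Delta)=\operatorname{erf}(R\Delta)-\operatorname{erf}\!\Big(\frac{\Delta}{RN}\Big).
$$

- **Voting kernel.** On $\mathcal X=\{0,1,2,3\}^d$, so that $N=4^d$, take

$$
k_2(\Delta)=\frac1{\sqrt d}\sum_{l=1}^d\sin\frac{\pi\Delta_l}{2}.
$$

The first kernel is a Schwartz function, so it meets all the hypotheses of [4]. The logarithmic cost of the transitive order is classical, and we record it in the form needed here.

**Proposition 8 (AsK-RFFs attain both exponents).** *The kernel $k_1$ satisfies $|k_1|\le1$, $\delta$-orients $\{1,\dots,N\}$, and has total mass $\|\mu\|=\|\mu_I\|=\frac2\pi\log(R^2N)$. For every $\epsilon>0$, AsK-RFFs satisfy (2) with $r=2\lceil\|\mu\|^2/\epsilon^2\rceil$.*

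*Proof.* The kernel is odd and takes values in $[0,1]$ for $\Delta\ge0$. It is at least $\operatorname{erf}(R)-\operatorname{erf}(1/R)$ for $1\le\Delta\le N$. Integrating the Fourier transform of a Gaussian gives

$$
k_1(\Delta)=\frac2\pi\int_0^\infty\sin(\omega\Delta)\,\frac{e^{-\omega^2/(4R^2)}-e^{-R^2N^2\omega^2/4}}{\omega}\,\mathrm d\omega.
$$

The fraction is nonnegative, and Frullani's formula shows that its integral is $\log(R^2N)$. This gives the total mass.

Since $\mu_R=0$, the AsK-RFFs estimator is the average of $M$ independent unbiased terms $-\|\mu\|\sin(\nu\Delta)$, with $\nu$ drawn from the normalized positive part of $\mu_I$. It uses $2M$ features and has variance at most $\|\mu\|^2/M$. $\square$

Fix $0<\epsilon<\delta<1$, and minimize over all dimensions, all sets of $N$ points and all $\delta$-orienting kernels. Corollaries 6 and 7 and Proposition 8 give the following.

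| Quantity | Lower bound for every choice | AsK-RFFs with $k_1$ |
|---|---|---|
| Total mass | $\Omega(\log N/\log\log N)$ | $O(\log N)$ |
| Features for mean-square error $\epsilon^2$ on each pair | $\Omega((\log N/\log\log N)^2)$ | $O(\log^2N)$ |

Thus no redesign of the kernel and the feature map can save more than a factor $O((\log\log N)^2)$ over AsK-RFFs with $k_1$.

The second kernel shows that the factor $b$ in (3) is needed.

**Proposition 9 (Sharpness when the entries are large).** *The kernel $k_2$ has $\|\mu_I\|=\sqrt d$. There is an absolute constant $c_1>0$ such that, for all sufficiently large $d$, every $T\subset\mathcal X$ with $|T|\ge N^{1-c_1}$ satisfies*

$$
\frac1{|T|^2}\sum_{x,y\in T}k_2(x-y)^2\ge\frac1{16}.
$$

The proof is in Appendix B. With $b=\Lambda=\sqrt d$ and $n=\lceil N^{1-c_1}\rceil$, the right side of (3) is bounded by an absolute constant. Hence (3) is sharp up to a constant in this regime. A mass of order $\sqrt{\log N}$ suffices for constant *average* asymmetry on all these subsets when large entries are allowed.

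## 5 Conclusion

We determined, up to powers of $\log\log N$, the least total mass and the least number of random features needed by a bounded kernel that orients all pairs of $N$ samples with a fixed margin. With mean-square error measured on each pair, the answers are $\log N$ and $\log^2N$, and AsK-RFFs attain both.

Three questions are not settled here. The first is whether the factor $\log\log N$ can be removed, as it can for exact signs [5]. The second is whether the mass bound keeps exponent one without an upper bound on the entries, where we prove only exponent $1/2$. The third concerns uniform error over all pairs. Our lower bound still applies there, but a union bound for $k_1$ gives only $O(\log^3N)$ features.

## Appendix A. Proof of Proposition 5

Set $\rho=\Lambda/\log(N/n)$. For a probability vector $p$, write

$$
Q(p)=\sum_{i,j}p_ip_jA_{ij}^2.
$$

We find a $p$ with all $p_i\le1/n$ and $Q(p)$ small, and then round it to a set.

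**Step 1: an extremal representation.** The matrix $\mathsf iA$ is Hermitian, and its absolute value $(A^\top A)^{1/2}$ is real. Therefore $\Gamma=(A^\top A)^{1/2}+\mathsf iA$ is positive semidefinite, with imaginary part $A$ and trace $\|A\|_*$. Writing $\Gamma$ as a Gram matrix gives vectors $z_1,\dots,z_N\in\mathbb C^N$ with

$$
\operatorname{Im}(z_i^*z_j)=A_{ij},\qquad\sum_i\|z_i\|^2\le\Lambda N.\tag{5}
$$

A *configuration* is a set $W\subset\{1,\dots,N\}$ together with vectors $(z_i)_{i\in W}$ in $\mathbb C^N$ such that $\operatorname{Im}(z_i^*z_j)=A_{ij}$ for all $i,j\in W$. Its *weight* is

$$
Z=\sum_{i\in W}\exp(-\|z_i\|^2/\rho).
$$

Every weight is at most $N$. By Jensen's inequality, the configuration (5) has weight at least $Ne^{-\Lambda/\rho}=n$.

The supremum of the weights is attained. Indeed, from a maximizing sequence pass to a subsequence on which $W$ is constant and each $z_i$ either converges or tends to infinity in norm. Deleting the indices of the second kind and taking limits gives a configuration of maximal weight.

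Fix such a configuration, so that $Z\ge n$. Put $p_i=\exp(-\|z_i\|^2/\rho)/Z$ for $i\in W$, and $p_i=0$ otherwise. Since the entropy of $p$ is at most $\log N$,

$$
p_i\le\frac1n,\qquad\sum_{i\in W}p_i\|z_i\|^2=\rho\Big(\sum_{i\in W}p_i\log\frac1{p_i}-\log Z\Big)\le\rho\log\frac Nn=\Lambda.\tag{6}
$$

**Step 2: the extremal vectors are subgaussian.** Let $e\in\mathbb C^N$ be a unit vector. Write $z_i=(\alpha_i+\mathsf i\beta_i)e+w_i$, where $\alpha_i,\beta_i$ are real and $e^*w_i=0$. Then

$$
\operatorname{Im}(z_i^*z_j)=\alpha_i\beta_j-\beta_i\alpha_j+\operatorname{Im}(w_i^*w_j).
$$

Replacing every $(\alpha_i,\beta_i)$ by $(\alpha_i/\sqrt2,\sqrt2\beta_i)$ leaves this expression unchanged, so it gives another configuration. It decreases $\|z_i\|^2$ by $\alpha_i^2/2-\beta_i^2$. Maximality of $Z$ therefore gives

$$
\sum_{i\in W}p_i\exp\!\Big(\frac{\alpha_i^2/2-\beta_i^2}{\rho}\Big)\le1.\tag{7}
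$$

Apply (7) to the three unit vectors $\exp(\mathsf i\pi s/3)\,e$, for $s=0,1,2$. For each $i$, one of the three choices makes the angle between $\alpha_i+\mathsf i\beta_i$ and the real axis at most $\pi/6$. For that choice,

$$
\frac{\alpha_i^2}{2}-\beta_i^2\ge\Big(\frac38-\frac14\Big)|e^*z_i|^2=\frac{|e^*z_i|^2}{8}.
$$

Adding the three inequalities gives $\sum_ip_i\exp(|e^*z_i|^2/(8\rho))\le3$. By Cauchy–Schwarz,

$$
\sum_{i\in W}p_i\exp\!\Big(\frac{|e^*z_i|^2}{16\rho}\Big)\le\sqrt3<2.\tag{8}
$$

From now on, identify $z\in\mathbb C^N$ with $(\operatorname{Re}z,\operatorname{Im}z)\in\mathbb R^{2N}$. The real inner product of $e$ and $z$ is $\operatorname{Re}(e^*z)$, and

$$
A_{ij}=z_i^\top Jz_j\quad(i,j\in W),\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
$$

Note that $J$ is orthogonal. Draw an index $i$ from $p$, and let $U$ be $z_i$ multiplied by an independent uniform sign. Then $U$ is centered. By (8) and Markov's inequality, $U/\sqrt{8\rho}$ satisfies the hypothesis of Theorem 1.

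**Step 3: passing to Gaussian space.** Theorem 1 couples $U$ with a standard Gaussian vector $G$ so that

$$
U=\kappa\,\mathbb E[G\mid U],\qquad\kappa^2=8c_0^2\rho.
$$

Let $V=\mathbb E[UU^\top]=\sum_ip_iz_iz_i^\top$, and define

$$
f(x)=\mathbb E[U\mid G=x],\qquad g(x)=Jf(J^\top x).
$$

We use three properties of these functions.

First, we may choose $f$ to take all its values in the convex hull of $\{\pm z_i:i\in W\}$. Since $|z_i^\top Jz_j|\le b$, bilinearity gives

$$
|f(x)^\top g(y)|\le b\qquad\text{for all }x,y.\tag{9}
$$

Second, Jensen's inequality, (6) and rotation invariance give

$$
\mathbb E\|g(G)\|^2=\mathbb E\|f(G)\|^2\le\mathbb E\|U\|^2\le\Lambda.\tag{10}
$$

Third, conditioning on $U$ gives $\mathbb E[UG^\top]=V/\kappa$. Using rotation invariance again,

$$
\mathbb E[f(G)G^\top]=\frac V\kappa,\qquad\mathbb E[g(G)G^\top]=\frac{JVJ^\top}{\kappa}.\tag{11}
$$

Let $F(t)=\sum_{\ell\ge0}a_\ell t^\ell$ be the function given by Theorem 2 for $f$ and $g$. By (9), $|F(t)|\le b$ on $[-1,1]$. By (10), orthogonality and Cauchy–Schwarz, $\sum_\ell|a_\ell|\le\Lambda$. By (11),

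$$
a_1=\frac{\operatorname{tr}(VJVJ^\top)}{\kappa^2}=\frac1{\kappa^2}\sum_{i,j\in W}p_ip_j(z_i^\top Jz_j)^2=\frac{Q(p)}{\kappa^2}.\tag{12}
$$

**Step 4: bounding the linear coefficient.** Let $L=\lfloor\log_2(2+\Lambda/b)\rfloor\ge1$ and $P(t)=\sum_{\ell\le L}a_\ell(t/2)^\ell$. For $|t|\le1$,

$$
|P(t)|\le|F(t/2)|+2^{-L-1}\Lambda\le2b.
$$

Theorem 3 gives $a_1=2P'(0)\le4bL$. Combining this with (12),

$$
Q(p)\le32c_0^2\,\rho\,bL\le C_0\,\frac{b\,\Lambda\log_2(2+\Lambda/b)}{\log(N/n)}.\tag{13}
$$

**Step 5: rounding.** We use pipage rounding [18]. Call a coordinate of $p$ *fractional* if it lies strictly between $0$ and $1/n$. All coordinates lie in $[0,1/n]$ and sum to $1$, so there cannot be exactly one fractional coordinate.

Suppose that $p_i$ and $p_j$ are fractional, and replace them by $p_i+t$ and $p_j-t$. Because $A$ has zero diagonal, the coefficient of $t^2$ in $Q$ is $-2A_{ij}^2\le0$. Thus $Q$ is concave on the interval of $t$ for which both coordinates stay in $[0,1/n]$. At one endpoint of this interval, $Q$ is no larger than before, and there are fewer fractional coordinates.

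Repeating this operation ends at the uniform distribution on a set $T$ of exactly $n$ indices. This distribution still satisfies (13), which proves (3). $\square$

## Appendix B. Proof of Proposition 9

The argument follows the covariance estimates used for the gap-Hamming problem [19, 20]. We use the Hanson–Wright inequality [21] in the following form. There is an absolute constant $c_2>0$ such that, for $u$ uniform on $\{\pm1\}^D$ and every orthogonal projection $\Pi$ of rank $q$,

$$
\Pr\big(\|\Pi u\|^2<3q/4\big)\le2e^{-c_2q}.\tag{14}
$$

Each sine in $k_2$ is represented by two imaginary atoms of mass $1/2$. The frequencies are distinct, so $\|\mu_I\|=d/\sqrt d=\sqrt d$.

For $x\in\mathcal X$, put $\theta_l=\pi x_l/2+\pi/4$ and

$$
u(x)=\sqrt2\,(\cos\theta_1,\dots,\cos\theta_d,\sin\theta_1,\dots,\sin\theta_d)^\top.
$$

This is a bijection from $\mathcal X$ onto $\{\pm1\}^{2d}$. With $J$ as in Appendix A, now of size $2d$, we have $k_2(x-y)=-u(x)^\top Ju(y)/(2\sqrt d)$. Setting $V=|T|^{-1}\sum_{x\in T}u(x)u(x)^\top$ gives

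$$
\frac1{|T|^2}\sum_{x,y\in T}k_2(x-y)^2=\frac{\operatorname{tr}(VJVJ^\top)}{4d}.\tag{15}
$$

Let $\Pi$ project onto the span of the eigenvectors of $V$ with eigenvalue below $1/2$, and let $q$ be its rank. Suppose that $q\ge d/2$. The average of $\|\Pi u(x)\|^2$ over $T$ is below $q/2$, so at least a third of the points of $T$ have $\|\Pi u(x)\|^2<3q/4$. By (14), $|T|\le6Ne^{-c_2d/2}$. For $c_1=c_2/(4\log4)$ and large $d$, this contradicts $|T|\ge N^{1-c_1}$. Hence $q<d/2$.

The ranges of $I-\Pi$ and $J(I-\Pi)J^\top$ each have dimension above $3d/2$, so their intersection has dimension above $d$. Let $\Pi_0$ project onto this intersection. Then $V\succeq\Pi_0/2$ and $JVJ^\top\succeq\Pi_0/2$, which gives

$$
\operatorname{tr}(VJVJ^\top)\ge\tfrac14\operatorname{tr}\Pi_0\ge\frac d4.
$$

Substituting into (15) completes the proof. $\square$

## References

[1] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

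[2] B. Sriperumbudur, Z. Szabó. Optimal rates for random Fourier features. *NIPS*, 2015.

[3] F. Liu, X. Huang, Y. Chen, J. Suykens. Fast learning in reproducing kernel Kreĭn spaces via signed measures. *AISTATS*, 2021.

[4] M. He, F. He, F. Liu, X. Huang. Random Fourier features for asymmetric kernels. arXiv:2209.08461, 2022.

[5] B. Deng, X. Li, B. Shader, W. So. On the maximum skew spectral radius and minimum skew energy of tournaments. *Linear and Multilinear Algebra*, 2018.

[6] J. Forster, N. Schmitt, H. U. Simon, T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.

[7] N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.

[8] P. Erdős, L. Moser. On the representation of directed graphs as unions of orderings. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1964.

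[9] B. Green, S. Konyagin. On the Littlewood problem modulo a prime. *Canad. J. Math.*, 2009.

[10] T. Sanders. The Littlewood–Gowers problem. *J. Anal. Math.*, 2007.

[11] S. Lovett. Communication is bounded by root of rank. *J. ACM*, 2016.

[12] I. Balla, L. Hambardzumyan, I. Tomon. Factorization norms and an inverse theorem for MaxCut. arXiv:2506.23989, 2025.

[13] M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.

[14] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

[15] G. Pisier. On uniformly bounded orthonormal Sidon systems. arXiv:1602.02430, 2016.

[16] J.-F. Méla. Mesures ε-idempotentes de norme bornée. *Studia Math.*, 1982.

[17] O. Regev, N. Stephens-Davidowitz. A reverse Minkowski theorem. *STOC*, 2017.

[18] A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

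[19] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.*, 2012.

[20] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. *Chicago J. Theoret. Comput. Sci.*, 2012.

[21] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
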